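# Certifying Linear Classification in Almost Linear Time in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points in $\mathbb R^d$ with binary labels, a certifying algorithm for linear classification returns a separating hyperplane or at most $d+2$ points that admit none. For every fixed $\delta>0$, we solve this problem exactly, on arbitrary real data, in $O(nd^{1+\delta})+2^{O(d^{1+\delta})}$ expected arithmetic operations. The best previous leading term was the $nd^2$ of Clarkson's algorithm, and $nd$ operations are necessary. We also solve the dimension-free version, with normalized margin $\varepsilon$, with leading term $\tilde O(Z\varepsilon^{-1/2})$ on data with $Z$ nonzero entries. The best previous exponent in a bound of this form was $2/3$.

**Keywords:** Certifying algorithm · Binary classification · Kirchberger's theorem · Low-dimensional linear programming · Point location

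## 1 Introduction

An algorithm is *certifying* if each of its answers comes with a witness that a simple checker can verify. Bonifaci and Galatro [2] brought this requirement to binary linear classification. If $n$ labeled points in $\mathbb R^d$ are separable, the witness is a hyperplane. If they are not, it is an inseparable subset of at most $d+2$ points, which exists by Kirchberger's theorem.

Their main theorem finds such a witness in time $O(n^{3.5}L+nd^3)$, where $L$ is the input size [2, Theorem 5]. They also give a randomized polynomial-time algorithm for a dimension-free version, whose negative witness consists of $O(1/\varepsilon^2)$ points that cannot be separated with normalized margin $\varepsilon$ [2, Theorem 6].

Small witnesses matter most when $d\ll n$. The fastest exact method in that regime is Clarkson's [6], which scans the data about $d$ times and so spends $O(nd^2)$ operations. A checker needs only one scan. We show that, in low dimension, finding a witness is almost as cheap as checking it.

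**Main results and techniques** We speed up both algorithms of [2]. Our algorithms are randomized, but their answers are always correct.

- For every fixed $\delta>0$, the exact problem can be solved in expected time
$$O(nd^{1+\delta})+2^{O(d^{1+\delta})},$$
independently of $L$ (Theorem 7). This is $O(nd^{1+\delta})$ whenever $d\le(\log n)^{1-\delta}$, which is optimal up to the factor $d^\delta$. The same bound holds for arbitrary systems of linear inequalities.
- The dimension-free problem can be solved in expected time $\tilde O(Z\varepsilon^{-1/2}+s\,\varepsilon^{-O(1)})$ (Theorem 8). Here $Z$ is $n+d$ plus the number of nonzero coordinates in the data, $s\le d$ bounds the number of nonzero coordinates of one point, and $\tilde O$ hides logarithmic factors.

The first algorithm partitions the points into groups so that each of Clarkson's scans can skip almost every group. The difficulty is to place a point in its group with about $d$ operations, the price of a single inner product. Fast matrix multiplication lets many points share the cost of a linear map. We show that maps of total size $d^{1+\delta}$ suffice, whatever the numerical scales in the data. The second algorithm treats frequent features by cutting planes and rare features by sampling.

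The additive term in the first result is exponential in $d$. We do not improve on $nd^2$ when $n$ is only polynomial in $d$.

**Related work** Megiddo [17] proved that linear programming takes linear time in fixed dimension, and Clarkson [6] reduced the coefficient of $n$ to $O(d^2)$. Strongly polynomial algorithms have recently been given by OpenAI and by Li, Tang and Fang (see [14]). Used inside Clarkson's algorithm, they give expected time $O(nd^2)+d^{O(1)}$. We know of no earlier bound $o(d^2)\,n+f(d)$, for any function $f$. The interior-point method of [3] has leading term $\tilde O(nd)$ per bit of accuracy, so its cost for an exact answer depends on the numbers in the input.

Our partition uses a test set and reweighting, as in Matoušek's partition theorem [16]. Inferring signs from relative magnitudes is an idea from the point location work of Kane, Lovett, Moran and their coauthors. Closest to ours is [10], which needs nearly linearly many queries, each of them a full inner product. Our basis computation adapts the sample-and-filter schemes of [11] and [8].

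For classification with a margin, Karmarkar, O'Carroll and Sidford [12] obtain time $\tilde O(Z\varepsilon^{-2/3}+\varepsilon^{-2})$, and they also approximate the best margin. Our leading term is smaller and our additive term is larger. Other bounds surveyed in [12], such as $\tilde O((n+d)/\varepsilon^2)$ [7], remain preferable for sufficiently dense data. We use width reduction [5], coordinate sampling [7], multiscale maintenance of matrix-vector products [4], and approximate centroids [1].

**Organization** Section 2 fixes notation and states the results we use. Section 3 presents the exact algorithm and Section 4 the dimension-free one. Section 5 lists open questions.

## 2 Problem and Notation

**Linear separability** The input consists of points $x^1,\dots,x^n\in\mathbb R^d$ with labels $y_i\in\{-1,1\}$. Let $P$ and $Q$ be the two classes, both assumed nonempty. They are *separable* if some $v\in\mathbb R^{d+1}$ satisfies
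$$y_i\langle v,(x^i,1)\rangle\ge1\qquad(i=1,\dots,n).\tag{1}$$
Equivalently, the convex hulls of $P$ and $Q$ are disjoint.

**Convexity and sampling** We use three classical results.

**Theorem 1 (Kirchberger [13]).** *Every finite inseparable labeled set in $\mathbb R^d$ has an inseparable subset of at most $d+2$ points.*

**Theorem 2 (Radon).** *Any list of $d+3$ points in $\mathbb R^{d+1}$ splits into two parts whose convex hulls share a point. Such a Radon point is found by solving one linear system.*

**Theorem 3 (Haussler and Welzl [9]).** *Let $0<\eta\le1/2$. With probability at least $1/2$, a uniform sample of size $O((d/\eta)\log(d/\eta))$ from $n$ vectors in $\mathbb R^d$ meets every open halfspace containing more than $\eta n$ of them.*

**Algorithmic tools** We also use the following algorithms.

**Theorem 4 (Clarkson [6]).** *A system of $n$ linear inequalities in $d$ variables can be solved, or found infeasible, in expected time $O(nd^2)+d^{O(d)}$.*

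**Theorem 5 (Lotti and Romani [15]).** *For every $\delta>0$ there is an integer $b$ such that an $m\times m$ matrix can be multiplied by an $m\times m^b$ matrix in $O(m^{b+1+\delta})$ operations.*

**Theorem 6 (Renegar [19]).** *Whether $m\ge2$ polynomial sign conditions of degree at most $t$ in $d$ real variables have a common solution can be decided in $(mt)^{O(d)}$ operations.*

**Problem definition** The following problem is from [2].

*Problem 1 (Certified Linear Classification).*
Given: $n$ labeled points in $\mathbb R^d$.
Return: a solution of (1), or an inseparable subset of at most $d+2$ points.

**A note on the computational model** We count arithmetic operations and comparisons on reals at unit cost, and we allow random choices. No floor operation on reals is assumed. Section 4 also uses square roots. Throughout, $0<\delta<1$ is fixed and constants may depend on it.

## 3 A Certifying Algorithm

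Put $a_i=(y_ix^i,y_i,-1)\in\mathbb R^{d+2}$, so that (1) reads $\langle a_i,(v,1)\rangle\ge0$. For a vector $h$, let $V(h)=\{i:\langle a_i,h\rangle<0\}$.

Like Clarkson's algorithm, Algorithm 1 repeatedly solves a subsystem and adds violated constraints to it. All its tentative solutions lie in one cone, with a finite generating set $H$. It therefore suffices to preprocess the data so that $V(h)$ can be listed quickly for every $h\in H$.

> **Algorithm 1: Certified Linear Classification**
>
> 1. Draw a sample $S$ of indices as in Theorem 3, with $\eta=d^{-4}$.
> 2. Intersect the cone $\{w:\langle a_i,w\rangle\ge0\text{ for }i\in S\}$ with each closed orthant. Let $H$ contain one vector from each extreme ray of these intersections.
> 3. Partition $a_1,\dots,a_n$ with respect to $H$ (Lemma 6).
> 4. For $t=1,\dots,d+3$:
>    - If the constraints in $S$ are infeasible, return a witness extracted from $S$ (Lemma 7). Otherwise let $v_t$ satisfy them.
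>    - Write $(v_t,1)$ as a nonnegative combination of at most $d+2$ vectors of $H$.
>    - For each of these vectors $h$, list $V(h)$ and add it to $S$. If $|V(h)|>n/d^4$, restart from line 1.
> 5. Return a Radon point of $v_1,\dots,v_{d+3}$.

Subsections 3.1–3.4 construct the partition. In them, $d$ denotes the dimension of the vectors, which we assume exceeds a suitable constant, and $H\subset\mathbb R^d$ is any set of $d^{O(d)}$ vectors.

### 3.1 Sharing linear maps

A *tree* reads one vector $a\in\mathbb R^d$ into registers. Each inner node performs one of the following:

- an arithmetic operation on registers and constants, at cost $1$;
- a three-way branch on the sign of a register, at cost $1$;
- a *linear step*, which multiplies a list of $m$ registers by a constant $m\times m$ matrix, at cost $m$.

The cost of a tree is the largest total cost of a root-to-leaf path. The *cell* of a node is the set of inputs that reach it. A node *resolves* $h$ if the sign of $\langle\cdot,h\rangle$ is constant on its cell. The low price of a linear step is justified by batching.

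**Lemma 1.** *Any $n$ vectors can be routed to their leaves in a tree of cost $c$ in time $O(nc^{1+\delta})+2^{O(c)}$.*

*Proof.* The tree has $2^{O(c)}$ nodes, which we process from the top down. If $n'$ vectors reach a linear step of size $m$, we multiply them in batches of $m^b$ using Theorem 5. This takes $O(n'm^{1+\delta}+m^{b+1+\delta})$ operations. Along any path, the sum of the values $m^{1+\delta}$ is at most $c^{1+\delta}$. □

We describe random trees as randomized procedures. A quantity is *known* if it depends on $a$ only through the outcomes of earlier branches. Known quantities are computed when the tree is built, and they do not contribute to its cost.

In our trees, the cost is $d^{O(1)}$ and every register is a rational function of $a$ of degree $d^{O(1)}$. Theorem 6 therefore decides in time $d^{O(d)}$ which signs a linear form takes on a cell. It also lets us delete nodes with empty cells. All other known quantities come from linear algebra and enumeration of $H$. Hence each node, with its list of resolved vectors and their signs, is built in time $d^{O(d)}$.

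### 3.2 Finding a basis with bounded cancellation

Consider rows $M_i\in\mathbb R^k$ with weights $z_i\ge0$. A set $B$ of rows *$G$-dominates* row $i$ if there are coefficients $c_l$ with
$$M_i=\sum_{l\in B}c_lM_l,\qquad \sum_{l\in B}|c_l|z_l\le Gz_i.$$
Domination is transitive, and the factors multiply.

**Lemma 2.** *Every finite list of weighted rows in $\mathbb R^k$ has a linearly independent subset that $k$-dominates all rows. Among $m+1$ independent, identically distributed weighted rows, the last is $k$-dominated by the others with probability at least $1-k/(m+1)$.*

*Proof.* For $t>0$, choose among the rows a basis of their span that maximizes the volume spanned by the vectors $M_l/(z_l+t)$. Cramer's rule gives $|c_l|(z_l+t)\le z_i+t$ for the coefficients of any row $i$. Some basis is chosen for arbitrarily small $t$, and it proves the first claim. A row that the others do not $k$-dominate belongs to this basis. There are at most $k$ such rows, so the second claim follows by symmetry. □

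Gaussian elimination with pivoting would find a dominating basis of $O(d)$ rows with about $d^2$ comparisons. We need a cheaper method, and we can afford a very large domination factor.

**Lemma 3.** *Suppose that at most $10d$ rows in $\mathbb R^d$ are known and their weights are in registers. A randomized procedure of cost $O(d^{1+\delta})$ selects a known, linearly independent set of rows that, with probability at least $0.95$, $2^{d^2}$-dominates all rows.*

*Proof.* Let $r=\lceil2/\delta\rceil$, $q=\lceil d^{1/r}\rceil$ and $\ell=\lceil5\log_2d\rceil$. We define procedures $\mathrm{Rows}_j$ and $\mathrm{Cols}_j$ for $m\le10d$ rows with $k=q^j$ columns. The lemma uses $\mathrm{Rows}_r$, after padding with zero columns.

$\mathrm{Rows}_0$ selects a nonzero row minimizing $z_i/|M_i|$, if there is one. Its cost is $O(m)$ and its factor is $1$.

*Splitting the columns.* Write $M_i=(M_i',M_i'')$, and suppose that an independent set $B_1$ $G_1$-dominates the rows $M_i'$. The coefficients in $M_i'=\sum_{l\in B_1}c_{il}M_l'$ are known. So are the residual rows $N_i$ defined by
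$$M_i-\sum_{l\in B_1}c_{il}M_l=(0,N_i).$$
Suppose that an independent set $B_2$ $G_2$-dominates the rows $N_i$, with the same weights. Then $B_1\cup B_2$ is independent. Substituting the displayed identity for each row of $B_2$ shows that it dominates the rows $M_i$ with factor $G_1+G_2+G_1G_2$. Thus the quantity $1+G$ multiplies.

$\mathrm{Cols}_j$ splits the columns into $q$ equal blocks and eliminates them one after another in this way. Its only cost is $q$ calls to $\mathrm{Rows}_{j-1}$.

*Discarding rows.* For $j\ge1$, $\mathrm{Rows}_j$ calls $\mathrm{Cols}_j$ if $m\le2k\ell$. Otherwise it proceeds as follows.

1. Call $\mathrm{Rows}_j$ on a uniformly random set $S$ of $\lceil m/2\rceil$ rows. Let $B$ be the result, and let $G'$ be the factor that this call guarantees when it succeeds.
2. Keep every row outside the span of $B$. For the other rows, write $M_i=\sum_{l\in B}c_{il}M_l$ and compute $\sum_l\sigma_lc_{il}z_l$ for $\ell$ independent random sign vectors $\sigma$. Keep row $i$ if one of these sums exceeds $kG'z_i$ in absolute value.
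3. If more than $k\ell$ rows are kept, abort the entire procedure and select the empty set. Otherwise call $\mathrm{Cols}_j$ on $B$ together with the kept rows.

Step 2 uses $\ell$ linear steps and has cost $O(m\ell)$.

*Correctness.* Two errors are possible. The first is that $S$ fails to $k$-dominate more than $k\ell$ rows. There are at most $(m+1)^k$ sets of at most $k$ rows. If one of them fails to $k$-dominate more than $k\ell$ rows, then $S$ avoids all those rows with probability at most $2^{-k\ell}$. By Lemma 2, some set of at most $k$ rows of $S$ $k$-dominates all of $S$. The first error therefore has probability at most $(m+1)^k2^{-k\ell}\le(m+1)2^{-\ell}$.

The second error is that a row with $\sum_l|c_{il}|z_l>k^2G'z_i$ is discarded. One term of this sum exceeds $kG'z_i$. Whatever the other signs are, at least one choice of its sign causes the row to be kept. This error therefore has probability at most $m2^{-\ell}$.

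Suppose that no error occurs. Rows that $S$ $k$-dominates are $kG'$-dominated by $B$, and so are discarded. Hence step 3 does not abort. Moreover, $B$ $k^2G'$-dominates every discarded row.

Including its halving recursion, a call to $\mathrm{Rows}_j$ makes at most $\ell$ calls to $\mathrm{Cols}_j$. Its factor $G$ thus satisfies $\log_2(1+G)\le\gamma_j$, where
$$\gamma_0=1,\qquad\gamma_j=\ell\,(q\gamma_{j-1}+2\log_2q^j).$$
This gives $\gamma_r=O((q\ell)^r)=O(d\log^rd)\le d^2$. There are $O((q\ell)^r)$ halving steps in all, so the total error probability is below $0.05$ for large $d$.

*Cost.* The cost of $\mathrm{Rows}_j$ is $O(m\ell)+E_j$, where $E_0=0$ and
$$E_j\le\ell q\,\bigl(O(q^j\ell^2)+E_{j-1}\bigr).$$
Hence $E_r=O(q^{r+1}\ell^{r+2})=O(d^{1+\delta})$. □

### 3.3 Comparing magnitudes

The ratios between coordinates in the new basis are unbounded, so binary search cannot approximate them. The next lemma settles most of the comparisons we need instead.

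Let $z_j$, $j\in J$, be at most $d$ registers that are positive on the current cell. A *comparison* $e=(j,l,t)$, with $j\ne l$ and known $t>0$, asks for the sign of $s_e=\log(z_j/(tz_l))$. It is *settled* on a cell if this sign is constant there.

**Lemma 4.** *For any known distribution on $d^{O(d)}$ comparisons, there is a randomized procedure of cost $O(d\log^3d)$ with the following property. For every fixed input, an independently drawn comparison is settled on the final cell with probability at least $1-1/(10d^2)$.*

*Proof.* We give a round of cost $O(d\log^2d)$ with success probability at least $1/2$. The lemma follows by running $O(\log d)$ rounds, each on the distribution conditioned on being unsettled. Logarithms appear only in the analysis: the procedure works with the ratios $\rho_e=\exp|s_e|$.

Draw $10d$ comparisons, find their signs, and sort them by $|s_e|$. View them as edges on $J$ with lengths $|s_e|$. A minimum spanning forest $F$ is now known. Let $w_1\le\dots\le w_p$ be its nonzero lengths, where $p<d$.

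Locate each $w_i/w_{i+1}$ between consecutive multiples of $1/(4d^2)$ by binary search. Each test compares integer powers of two ratios $\rho_e$ and costs $O(\log d)$ by repeated squaring. By multiplying, every $w_i/w_{i'}$ with $i<i'$ is confined to a known interval of length at most $1/(4d)$.

Let $e$ be any comparison whose ends are joined by a path in $F$. Then
$$s_e=\kappa_e+\sum_{f\text{ on the path}}\pm s_f,$$
where the signs and $\exp\kappa_e$ are known. Let $w$ be the length of the last edge of the path in the sorted order. If $w=0$, then $e$ is settled. Otherwise the sum divided by $w$ lies in a known interval of length at most $1/4$. So there is a known multiple $\alpha_e=O(d)$ of $1/4$ such that, throughout the cell,
$$\kappa_e+\alpha_ew\le s_e\le\kappa_e+(\alpha_e+\tfrac12)w.\tag{2}$$

The sign of either bound is known already or is decided by comparing $w$ with a threshold. Such a test compares a power of one ratio with a known constant, at cost $O(\log d)$. Weight both thresholds by the probability of $e$. For each edge of $F$, make four successive tests, each at the weighted median of its undecided thresholds. The total weight of undecided thresholds is then at most $2/16$.

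Now fix the input and draw $e$. Suppose that its ends are not joined in the sample by a path of edges of length at most $|s_e|$. Then $e$ belongs to every minimum spanning forest of the sample together with $e$. By symmetry, this has probability less than $1/10$. Otherwise the path in $F$ exists and has $w\le|s_e|$. If $w>0$, both bounds in (2) are within $w/2$ of $s_e$ and so have the same nonzero sign. When both thresholds are decided, (2) settles $e$. The round thus fails with probability at most $1/10+1/8$. □

### 3.4 Partitioning the points

**Lemma 5.** *For every distribution $\nu$ on $H$ there is a random tree of cost $O(d^{1+\delta})$ with the following property. For every $a\in\mathbb R^d$, the leaf reached by $a$ resolves an independent $h\sim\nu$ with probability at least $1-d^{-6}$.*

*Proof.* It suffices to give a round of cost $O(d^{1+\delta/2})$ with success probability at least $1/2$. We then run $\lceil6\log_2d\rceil$ rounds, each starting afresh from $a$, with $\nu$ conditioned on being unresolved. Put $G=d2^{d^2}$ and $K=16dG$.

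*Step 1: a basis.* Draw $10d$ vectors from $\nu$, and weight each by the absolute value of its inner product with $a$. One linear step computes these products. Apply Lemma 3 with $\delta/2$, and extend the result to a known basis $f_1,\dots,f_d$. Compute $z_j=\langle a,f_j\rangle$, test the signs, and negate basis vectors so that all $z_j\ge0$. Let $J=\{j:z_j>0\}$.

For $h=\sum_jc_jf_j$, let $J(h)=\{j\in J:c_j\ne0\}$. Call $t_j=|c_j|z_j$, for $j\in J(h)$, the *terms* of $h$. If $J(h)$ is empty, then $h$ is resolved. By Lemmas 2 and 3, with probability at least $0.85$,
$$\sum_{j\in J(h)}t_j\le G\,|\langle a,h\rangle|.\tag{3}$$

*Step 2: clusters of comparable coordinates.* Apply Lemma 4 to the following distribution, if it exists. Draw $h\sim\nu$ conditioned on $|J(h)|\ge2$, draw a uniform ordered pair $j\ne l$ in $J(h)$, and compare $t_j$ with $Kt_l$. Call $h$ *ordered* if $J(h)\neq\emptyset$ and all its comparisons are now settled. With probability at least $0.9$, a random $h$ is ordered or has $J(h)=\emptyset$.

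Join $j,l\in J$ if some ordered $h\in H$ has terms with $1/K\le t_j/t_l\le K$. This graph is known. Call its components *clusters*, and choose a root in each. If $j$ lies in a cluster with root $o$, then $z_j/z_o$ lies in a known interval whose endpoints have ratio at most $K^{2d}=2^{O(d^3)}$. With $O(\log d)$ tests for each $j$, we find known numbers $\tau_j$ such that
$$\tau_j\le z_j/z_o\le2\tau_j.$$

Let $h$ be ordered. Choose a known $j\in J(h)$ such that $t_l\le Kt_j$ for all $l$, throughout the cell. The index of the largest term at any one point of the cell will do. Let $C$ be the cluster of $j$, with root $o$. At every point of the cell, the index of the largest term equals $j$ or is joined to $j$, so it lies in $C$. Consequently, every term outside $C$ is less than $1/K$ times the largest term. Define
$$N_h=\sum_{l\in C}|c_l|\tau_l,\qquad\hat h=\frac1{N_h}\sum_{l\in C}c_lf_l,\qquad g_h(a)=\frac{\langle a,\hat h\rangle}{z_o}.$$
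The terms in $C$ sum to a value between $N_hz_o$ and $2N_hz_o$. So, throughout the cell,
$$|g_h(a)|\le2,\qquad\left|\frac{\langle a,h\rangle}{N_hz_o}-g_h(a)\right|\le\frac{2d}K=\frac1{8G}.\tag{4}$$
For the fixed input $a$, call $h$ *large* if it is ordered and $|g_h(a)|\ge1/(2G)$. By (4), every ordered $h$ satisfying (3) is large.

*Step 3: removing the cancellation.* Draw fresh vectors $h_1,\dots,h_{10d}$ from $\nu$. Compute $g_{h_i}(a)$ for the ordered ones, and test which are large. For each large one, find the sign of $g_{h_i}(a)$ and locate its magnitude within a factor $1+1/(2d)$. The range $[1/(2G),2]$ is covered by $O(d^3)$ such intervals, so this step costs $O(d\log d)$.

Associate with each large $h$ the row $\hat h$ with weight $|\langle a,\hat h\rangle|$. Associate with every other $h$ the zero row with weight zero. Conditionally on Steps 1 and 2, Lemma 2 shows that the row of a random $h$ is $d$-dominated by the rows of the $h_i$ with probability at least $0.9$.

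Suppose that this happens and $h$ is large. Distinct clusters span independent subspaces, so we may delete from the representation all vectors of other clusters. Dividing by $z_o$ gives an identity $g_h=\sum_i\beta_ig_{h_i}$ on the cell, involving only large $h_i$, with
$$\sum_i|\beta_i\,g_{h_i}(a)|\le d\,|g_h(a)|.$$
Every $a'$ in the final cell satisfies $|g_{h_i}(a')-g_{h_i}(a)|\le|g_{h_i}(a)|/(2d)$. Hence $|g_h(a')-g_h(a)|\le|g_h(a)|/2$. Thus $g_h(a')$ has the sign of $g_h(a)$ and magnitude at least $1/(4G)$. By (4), $\langle a',h\rangle$ has that sign too, so $h$ is resolved.

The round fails with probability at most $0.15+0.1+0.1<1/2$. □

Reweighting turns this guarantee for a random $h$ into one for all $h$.

**Lemma 6.** *In expected time $O(nd^{1+\delta})+2^{O(d^{1+\delta})}$, any $n$ vectors can be preprocessed so that, for every $h\in H$, the set $V(h)$ can be listed in time*
$$O(dU+|V(h)|)+2^{O(d^{1+\delta})}.$$
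*Here $U$ is a random variable that does not depend on $h$, and $\mathbb E\,U=O(n/d^4+d^2)$.*

*Proof.* Split the vectors into $T=d^6$ batches of size at most $b=\lceil n/T\rceil$. Give every $h\in H$ weight $1$. For each batch in turn, build the tree of Lemma 5 with $\nu$ proportional to the weights, and route the batch by Lemma 1. Using both lemmas with $\delta/3$ gives the stated preprocessing time. The vectors of a batch that reach the same leaf form a *group*.

Let $u_t(h)$ be the number of vectors of batch $t$ whose leaf does not resolve $h$. It is computed from the group sizes. After batch $t$, multiply the weight of $h$ by $1+u_t(h)/b$.

By Lemma 5, each batch multiplies the expected total weight by at most $1+d^{-6}$. The final total weight $W$ therefore has $\mathbb E\,W\le e|H|$. Since $1+x\ge2^x$ on $[0,1]$,
$$U:=\max_h\sum_tu_t(h)\le b\log_2W.$$
Jensen's inequality gives $\mathbb E\,U=O(bd\log d)$.

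To list $V(h)$, visit all groups. Output those on which $h$ is resolved as negative. In the groups where $h$ is unresolved, test the vectors individually. □

### 3.5 Computing the Kirchberger points

From now on, $d$ is again the dimension of the data.

**Lemma 7.** *From $m$ inseparable labeled points, an inseparable subset of at most $d+2$ points can be extracted in expected time $O(md^3)+d^{O(d)}$.*

*Proof.* Split the current set into $2(d+2)$ nearly equal blocks, or into singletons if it has fewer points than that. Go through the blocks, deleting each one whose removal leaves an inseparable set. These tests use Theorem 4.

Every inseparable subset of the result meets all remaining blocks. By Theorem 1, at most $d+2$ blocks remain. So we either finish or shrink the set to at most $2/3$ of its size. Repeating takes expected time $O(md^3)+d^{O(d)}\log m$, which is $O(md^3)+d^{O(d)}$. □

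**Theorem 7.** *For every fixed $\delta>0$, Certified Linear Classification can be solved in expected time $O(nd^{1+\delta})+2^{O(d^{1+\delta})}$.*

*Proof.* For bounded $d$, use Theorem 4 and Lemma 7. Otherwise run Algorithm 1.

*Correctness.* A negative answer is correct by Lemma 7. A constraint violated by $v_t$ lies in $V(h)$ for one of the vectors $h$ representing $(v_t,1)$. It enters $S$ and is satisfied in all later iterations. Each constraint is therefore violated by at most one of $v_1,\dots,v_{d+3}$. It holds on one whole part of the Radon partition, and hence at the Radon point.

*Running time.* The initial sample has size $O(d^5\log d)$. Each extreme ray in line 2 is determined by $d+1$ sample or coordinate hyperplanes. Thus $H$ has size $d^{O(d)}$ and is found in time $d^{O(d)}$.

To decompose $(v_t,1)$, take one of the pointed cones of line 2 that contains it. Repeatedly choose a vector of $H$ in the smallest face containing the current vector, and subtract the largest multiple that stays in the cone. The dimension of the face drops each time, so $d+2$ steps suffice. This also takes time $d^{O(d)}$.

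One attempt lists $O(d^2)$ sets $V(h)$, and all but possibly the last have size at most $n/d^4$. By Lemma 6, this takes expected time $O(n)+2^{O(d^{1+\delta})}$. Also, $|S|=O(n/d^2)+d^{O(1)}$ throughout. The $d+3$ calls to Theorem 4 and the call to Lemma 7 therefore take expected time $O(nd)+d^{O(d)}$. Adding line 3 gives the claimed bound for one attempt.

No $h\in H$ violates a constraint of the initial sample. By Theorem 3, an attempt therefore ends without a restart with probability at least $1/2$. □

*Remark 1.* The proof applies to any system of $n$ linear inequalities in $d+1$ variables, with Helly's theorem in place of Theorem 1.

*Remark 2.* For $n>d$, every algorithm that is always correct must read all $nd$ coordinates on some input. Take a separable input containing the origin with label $-1$ and the unit coordinate vectors with label $+1$. Every coordinate of a separating normal is then positive, so any unread coordinate could be changed to invalidate the answer.

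### 3.6 Accompanying checker

A positive answer is checked by evaluating (1), in time $O(nd)$. For a negative answer, one more call to Theorem 4 gives convex combinations of the positive and of the negative witness points that coincide. As in [2], the checker verifies them in time $O(d^2)$. It needs no part of the partition.

## 4 A Dimension-Free Extension

Let $D$ be the larger of the diameters of $P$ and $Q$. As in [2], a separating hyperplane has *normalized margin* $\varepsilon$ on a set of points if all of them are at distance at least $\varepsilon D$ from it.

*Problem 2 (Approximate Certified Linear Classification).*
Given: $n$ labeled points in sparse form, and $0<\varepsilon\le1$.
Return: a solution of (1), or $O(1/\varepsilon^2)$ points that cannot be separated with normalized margin $\varepsilon$.

We first normalize the data. Let $p$ be a point with the fewest nonzero coordinates, and let $q$ have the opposite label. We are done if $p=q$ or if their perpendicular bisector separates the data. Otherwise $\|p-q\|\le2D$, so $M:=\max_i\|x^i-p\|\le3D$. In this section, put
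$$a_i=\frac{y_i\,(x^i-p,\,M)}{\sqrt2\,M},\qquad R=\frac{12}\varepsilon.$$
These vectors have norm at most $1$ and $O(Z)$ nonzero entries in total. Any $w$ with $\langle a_i,w\rangle>0$ for all $i$ yields a solution of (1).

Call an index set $I$ *blocked* if no $w^*$ with $\|w^*\|\le R$ has $\langle a_i,w^*\rangle\ge1$ for all $i\in I$. Call a quantity *small* if it is $(R\log(n+d))^{O(1)}$, and call a running time *minor* if it is $s$ times a small quantity.

**Lemma 8.** *A small blocked set yields a negative witness for Problem 2 in minor time.*

*Proof.* We use the perceptron argument. Start with $u_0=0$, and let $u_{t+1}=u_t+a_i$, where $i\in I$ minimizes $\langle a_i,u_t\rangle$. Since $I$ is blocked, this product is at most $\|u_t\|/R$. Hence $\|u_{t+1}\|^2\le(\|u_t\|+1/R)^2+1$, and by induction $\|u_t\|\le t/R+\sqrt t$. For the first integer $t>R^2$, the chosen vectors have an average of norm less than $\varepsilon/6$.

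Return the chosen points together with $p$ and $q$. Suppose that a hyperplane $\langle u,x-p\rangle+b=0$, with $\|u\|=1$, separates them with normalized margin $\varepsilon$. It crosses the segment $pq$, so $|b|\le M$. The vector $(u,b/M)$ then has norm at most $\sqrt2$ and inner product at least $\varepsilon/(3\sqrt2)$ with every chosen $a_i$. Their average would have norm at least $\varepsilon/6$, a contradiction. □

Put $k=\lceil\sqrt R\rceil$ and $\Delta=k^{3/2}$. Call the $k$ coordinates that are most often nonzero *heavy*, padding with zeros if necessary, and call the others *light*. Each light coordinate is nonzero in $O(Z/k)$ of the $a_i$. Write $g^{\mathrm h}$ and $g^{\mathrm l}$ for the heavy and light parts of a vector $g$.

The main subroutine tries to repair a candidate by changing only its light part.

**Lemma 9.** *Let $\bar w$ be a vector, let $S$ be a small index set, and let $1/\beta$ be small. In expected time $\tilde O(Z)$ plus minor time, and with failure probability at most $\beta$, one can find one of the following.*

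- *A **repair**: a vector $w$ with $\|w-\bar w\|\le2\Delta$, such that $\langle a_i,w\rangle\ge1/4$ for $i\in S$ and $\langle a_i,w\rangle\ge-6k$ for all $i$.*
- *A **cut**: a nonnegative combination $g$ of a small number of the $a_i$, not all coefficients being zero, such that every $w^*$ with $\langle a_i,w^*\rangle\ge1$ for these $a_i$ satisfies*
$$\langle g,w^*-\bar w\rangle\ge\Delta\|g^{\mathrm l}\|+\tfrac12\|g^{\mathrm h}\|.\tag{5}$$

*Proof.* Let $\lambda=8\Delta^2$. Maintain a set $W$, initially $S$, and multipliers $z_i\ge0$ on $W$ with $\sum_iz_i\le\lambda$, initially zero. Write $r_i(u)=\frac12-\langle a_i,\bar w+u\rangle$, and put
$$g=\sum_iz_ia_i,\qquad u=\tfrac12g^{\mathrm l},\qquad\varphi=\sum_iz_ir_i(0)-\|u\|^2,$$
$$F=\|u\|^2+\lambda\max\{0,\max_{i\in W}r_i(u)\}.$$
For every light vector $u'$,
$$\|u'\|^2+\sum_iz_ir_i(u')=\varphi+\|u'-u\|^2.\tag{6}$$
Repeatedly apply the first applicable rule below.

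1. If $\varphi\ge\Delta^2$, return $g$.
2. If $F>\varphi+1$, let $z'$ be admissible multipliers maximizing $\sum_iz_i'r_i(u)$. Make the Frank–Wolfe step $z\leftarrow z+\theta(z'-z)$, with $\theta=1/(2\lambda^2)$.
3. Otherwise we are at a *checkpoint*. Estimate all products $\langle a_i,\bar w+u\rangle$ within $3k$, as described below. If no estimate is below $-3k$, return $\bar w+u$. Otherwise take one such index, verify that its true product is negative, and add it to $W$. Abort if the verification fails.

In rule 1, the left side of (5) is at least $\varphi+\frac14\|g^{\mathrm l}\|^2+\frac12\sum_iz_i$, which proves (5). At a checkpoint, $F\le2\Delta^2$, so $\|u\|\le2\Delta$ and $r_i(u)\le1/4$ on $W$. With accurate estimates, the vector returned by rule 3 is therefore a repair.

Rule 2 increases $\varphi$ by at least $\theta(F-\varphi)-\theta^2\lambda^2\ge1/(4\lambda^2)$. Adding an index to $W$ makes $F>4\Delta^2$ and so triggers rule 2. The number of iterations is therefore small.

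*Maintaining the estimates.* Let $(u_t,\varphi_t)$ be the values at the $t$th checkpoint, and put $(u_0,\varphi_0)=(0,0)$. For $t'<t$, apply (6) with the multipliers of time $t'$ and with $u'=u_t$. The left side is at most the current value of $F$, so
$$\|u_t-u_{t'}\|^2\le\varphi_t-\varphi_{t'}+1.\tag{7}$$

Let $J=\lceil\log_2k\rceil$. For $0\le j\le J$, let $u^{(j)}$ be the earliest $u_t$ for which $\lfloor\varphi_t/(2^jk^2)\rfloor$ has its current value. Then $u^{(J)}=0$, and (7) gives $\|u-u^{(0)}\|\le2k$. It suffices to compute all $\langle a_i,\bar w\rangle$ once, and to estimate the products with each difference $u^{(j)}-u^{(j+1)}$ within $\tau=k/J$.

The $j$th difference takes at most $2^{J-j}$ successive values. By (7), each has squared norm at most $2^{j+2}k^2$. The squared norms of all these vectors thus sum to $O(Jk^3)$.

When a new difference $e$ appears, keep each coordinate $l$ independently with probability $\pi_l=\min\{1,4e_l^2/\tau^2\}$, and divide the kept coordinates by $\pi_l$. The product with any $a_i$ has mean $\langle a_i,e\rangle$ and variance at most $\tau^2/4$. Take medians over $O(\log(nR/\beta))$ fresh trials. By Chebyshev's inequality and a union bound, all estimates are then accurate with probability at least $1-\beta$.

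Using lists of the nonzero entries of each column, one trial touches $O((Z/k)\|e\|^2/\tau^2)$ entries in expectation. Summed over all differences and trials, this is $\tilde O(Z)$. When a difference is replaced, only indices touched by its old or new trials change their estimate. Within the same time we can therefore maintain the list of estimates below $-3k$. □

Next we choose candidates so that few cuts occur. Call a point *central* in a convex body if every closed halfspace containing it contains at least $1/3$ of the volume. We use the following standard consequence of random-walk sampling and the approximate centroid bound of [1]. Suppose that a convex body in $\mathbb R^m$ has a separation oracle, lies in the ball of radius $r$ about the origin, and contains some ball of radius $1/2$. Then a central point can be found, with probability at least $1-\beta$, in time polynomial in $m$, $\log r$ and $1/\beta$. We always stop this routine at its time bound.

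**Lemma 10.** *There is $N=O(k\log k)$ and a rule for choosing candidates $\bar w$, with $\|\bar w\|\le7R$, in minor time each, such that the following holds except with probability $N\beta$. If $N$ cuts occur, then the set $I$ of indices used in them is blocked.*

*Proof.* A cut $g=0$ shows directly that $I$ is blocked, so assume that all cuts are nonzero. Let $B^m(r)$ be the ball of radius $r$ about the origin of $\mathbb R^m$. Maintain an orthonormal list $e_1,\dots,e_t$ spanning the light parts of the cuts so far. Also maintain a convex set $\mathcal K$, initially $\mathcal K_0=B^k(2R)\times B^N(5R)$.

Initially and after each cut, compute a central point $\bar c=(\eta,\xi)$ of $\mathcal K$, using the origin if the routine returns no point of $\mathcal K_0$. Set $\xi_j=0$ for $j>t$. This preserves centrality, because the central points form a convex set and $\mathcal K$ is symmetric in the unused coordinates. The candidate $\bar w$ has heavy part $\eta$ and light part $\sum_j\xi_je_j$.

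On a cut $g$, extend the list if necessary, and let $\tilde g\in\mathbb R^k\times\mathbb R^N$ be the coordinate vector of $g$. Intersect $\mathcal K$ with $\{c:\langle\tilde g,c-\bar c\rangle\ge0\}$.

Except with probability $N\beta$, the routine succeeds in each of its first $N$ calls for which $\mathcal K$ contains a ball of radius $1/2$. Assume this, and suppose that after $N$ cuts some $w^*$ shows that $I$ is not blocked. Let $c^*$ consist of the heavy part of $w^*$ and its inner products with the final list, padded with zeros. By (5), every $\mathcal K$ contains the ball of radius $1/2$ about $c^*$. The final volume is therefore at most $(2/3)^N\operatorname{vol}\mathcal K_0$.

Now consider $c^*+B^k(1/2)\times B^N(4R)\subseteq\mathcal K_0$. By (5), a cut removes only points whose second component lies in a cap at distance at least $\Delta$ from the center of its ball. Such a cap has relative volume at most
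$$\exp\bigl(-N\Delta^2/(32R^2)\bigr)\le\exp\bigl(-N/(32k)\bigr).$$
For $N=\lceil Ck\log k\rceil$ with a large constant $C$, this is at most $1/(2N)$. At least half of the product survives all cuts, so
$$(2/3)^N\ge\tfrac12\,(4R)^{-k}(4/5)^N.$$
Since $R\le k^2$, this is false for large $C$. □

Put $\kappa=\lceil\log_2(en)\rceil$, $T=50k\kappa$ and $\beta=1/(10(T+N))$.

> **Algorithm 2: Approximate Certified Linear Classification**
>
> 1. Normalize the data, and give every index weight $1$.
> 2. Until $T$ repairs or $N$ cuts have been found:
>    - Choose $\bar w$ by Lemma 10.
>    - Draw a sample $S$ of $m$ indices in proportion to their weights, and apply Lemma 9.
>    - After a repair $w$, double the weight of every $i$ with $\langle a_i,w\rangle<1/8$.
> 3. After $T$ repairs, take their sum as a separator. After $N$ cuts, apply Lemma 8 to their indices.
> 4. Return the result if the checker accepts it. Otherwise, or after an abort, restart.

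The checker verifies a separator directly. For a negative answer, it repeats the normalization and verifies that the average in Lemma 8 has norm below $\varepsilon/6$. It runs in time $O(Z+1/\varepsilon^2)$.

**Theorem 8.** *Approximate Certified Linear Classification can be solved in expected time $\tilde O(Z\varepsilon^{-1/2}+s\,\varepsilon^{-O(1)})$.*

*Proof.* Every repair has norm at most $\Lambda=7R+2\Delta$. We use the margin bound for linear functions on the unit ball [18]. With probability at least $1-\beta$ over a sample of size $m$, every $w$ with $\|w\|\le\Lambda$ and $\langle a,w\rangle\ge1/4$ on the sample satisfies
$$\Pr_a[\langle a,w\rangle<1/8]=O\bigl((\Lambda+\sqrt{\log(1/\beta)})/\sqrt m\bigr).$$
Choose a small $m$ that makes this at most $1/T$. With probability at least $0.7$, an attempt has no failure in this bound or in Lemmas 9 and 10. Consider such an attempt.

If it ends with $N$ cuts, Lemmas 10 and 8 give a valid negative witness. Otherwise, the final total weight is at most $n(1+1/T)^T\le en$, so each weight is doubled at most $\kappa$ times. The sum of the repairs then has inner product at least
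$$(T-\kappa)/8-6k\kappa>0$$
with every $a_i$. In both cases the checker accepts.

An attempt makes at most $T+N=\tilde O(\varepsilon^{-1/2})$ iterations. All auxiliary vectors are supported on the heavy coordinates and the supports of a small number of the $a_i$. Each iteration therefore takes expected time $\tilde O(Z)$ plus minor time. □

## 5 Conclusions

In low dimension, a separating hyperplane or a Kirchberger witness can be found within a factor $d^\delta$ of the time needed to read the data. The main open question is whether the leading term $nd^{1+\delta}$ can be combined with an additive term polynomial in $d$. Our method needs many points to share each of exponentially many linear maps. It is also open whether Algorithm 1 can be derandomized at the same cost, and whether the factor $\varepsilon^{-1/2}$ in Theorem 8 can be removed.

## References

1. Bertsimas, D., Vempala, S.: Solving convex programs by random walks. J. ACM **51** (2004)
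2. Bonifaci, V., Galatro, S.: Efficient certifying algorithms for linear classification
3. van den Brand, J., Lee, Y.T., Sidford, A., Song, Z.: Solving tall dense linear programs in nearly linear time. arXiv:2002.02304 (2020)
4. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. In: SODA (2024)
5. Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., Teng, S.-H.: Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In: STOC (2011)
6. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42** (1995)
7. Clarkson, K.L., Hazan, E., Woodruff, D.P.: Sublinear optimization for machine learning. J. ACM **59** (2012)
8. Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A.: Uniform sampling for matrix approximation. In: ITCS (2015)
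9. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. **2** (1987)
10. Hopkins, M., Kane, D.M., Lovett, S., Mahajan, G.: Point location and active learning: learning halfspaces almost optimally. arXiv:2004.11380 (2020)
11. Karger, D.R., Klein, P.N., Tarjan, R.E.: A randomized linear-time algorithm to find minimum spanning trees. J. ACM **42** (1995)
12. Karmarkar, I., O'Carroll, L., Sidford, A.: Fast, parallel, query-efficient binary classification. arXiv:2607.04062 (2026)
13. Kirchberger, P.: Über Tchebychefsche Annäherungsmethoden. Math. Ann. **57** (1903)
14. Li, Y., Tang, J., Fang, C.: Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390 (2026)
15. Lotti, G., Romani, F.: On the asymptotic complexity of rectangular matrix multiplication. Theor. Comput. Sci. **23**, 171–185 (1983)
16. Matoušek, J.: Efficient partition trees. Discrete Comput. Geom. **8** (1992)
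17. Megiddo, N.: Linear programming in linear time when the dimension is fixed. J. ACM **31** (1984)
18. Mohri, M., Rostamizadeh, A., Talwalkar, A.: Foundations of Machine Learning. MIT Press (2012)
19. Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symb. Comput. **13** (1992)
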